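# Polygonal connectedness and structure of approximate solution sets for vector optimization problem with quasiconvex set-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the set of $\varepsilon e$-weak efficient solutions of a vector optimization problem with a convex feasible set, a solid ordering cone and a quasiconvex set-valued objective function. Qiu and Yang proved that this set is connected when the feasible set is compact and the objective is upper semicontinuous with compact values. For $\varepsilon>0$, we remove these topological assumptions and obtain polygonal connectedness, with a sharp bound on the number of segments. Under their assumptions, the metrizable sets that occur for $\varepsilon>0$ are exactly the connected finite unions of compact star-shaped sets. We also characterize the sets that occur for $\varepsilon=0$, and those that occur for $\varepsilon>0$ when the objective is continuous on a convex body in $R^n$. If, in the last case, the objective is single-valued, the solution set is bi-Lipschitz homeomorphic to a ball.

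**Keywords** Vector optimization · Quasiconvex set-valued function · Approximate solution · Polygonal connectedness · Star-shaped set · Contractibility

**Mathematics Subject Classification (2020)** 90C26 · 90C29 · 52A30 · 54C60

## 1 Introduction

Connectedness of a solution set allows a decision maker to pass from one solution to another without losing optimality. For continuous quasiconvex problems, Warburton [18] proved that the weak efficient solution set is connected when the feasible set is compact and convex. Helbig [8] treated locally convex spaces, assuming compact level sets. Qiu and Yang extended this line of work to set-valued functions and to the approximate solutions of Kutateladze [11] and Rong and Wu [17]. Their main theorem [16, Theorem 5.1] states that the $\varepsilon e$-weak efficient solution set is connected for every $\varepsilon\ge0$ under the following hypothesis.

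**(H)** *The feasible set $A$ is nonempty, compact and convex, and the objective $F$ is quasiconvex and upper semicontinuous with nonempty compact values.*

Later work has dealt with other solution concepts or other classes of data. Han [7] and Jiménez [10] studied connectedness in set optimization, where whole values of $F$ are compared. Hamada et al. [6] identified Pareto sets with simplices for smooth strongly convex problems satisfying a rank condition. Recently, Hieu [9] removed boundedness from the connectedness theorem for weak efficient solutions of convex polynomial problems. For approximate solutions of general quasiconvex set-valued problems, we know of no conclusion stronger than that of [16].

This paper has three aims. The first is to show that, for $\varepsilon>0$, convexity of $A$ and quasiconvexity of $F$ alone make the solution set polygonally connected. The bound on the number of segments is sharp, and every nonempty polygonally connected subset of $A$ occurs for a suitable objective space (Theorems 4.1 and 4.2, Example 5.1). The second and main aim is to determine the solution sets permitted by (H). For $\varepsilon>0$ they are connected finite unions of compact star-shaped sets, and every metrizable subset of $A$ of this kind occurs, already with two criteria (Theorem 5.1). Theorem 5.2 gives the corresponding characterization for continuous $F$ on a convex body in $R^n$, and Theorem 5.3 gives a parametric characterization for $\varepsilon=0$. The third aim concerns continuous single-valued quasiconvex objectives and $\varepsilon>0$. In this case a nonempty solution set is contractible, and it is a bi-Lipschitz ball when $A$ is a convex body in $R^n$ (Theorems 6.1 and 6.2).

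## 2 Preliminary

Let $X$ and $Y\neq\{0\}$ be real Hausdorff locally convex spaces, $C\subset Y$ a closed convex pointed cone, and $e\in\operatorname{int}C$. We write $y\le y'$ when $y'-y\in C$. The set $A\subseteq X$ is always nonempty and convex, and $F:A\to2^Y$ has nonempty values. The problem under study is

$$\text{(VP)}\qquad \min_{x\in A}F(x).$$

We call (VP) a *bicriteria problem* if $Y=R^2$, $C=R^2_+$ and $e=(1,1)$.

**Definition 2.1** [16] The function $F$ is *quasiconvex* if, for every $q\in Y$, the level set
$$L(q)=\{x\in A:\ y\le q\text{ for some }y\in F(x)\}$$
is convex.

**Definition 2.2** [16,17] Let $\varepsilon\ge0$. A point $x\in A$ is an *$\varepsilon e$-weak efficient solution* of (VP) if some $y\in F(x)$ satisfies
$$F(A)\cap(y-\varepsilon e-\operatorname{int}C)=\emptyset.\tag{1}$$
The set of these points, written $\mathrm{WAE}(F,A,C,\varepsilon e)$ in [16], is denoted by $W(\varepsilon)$.

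**Definition 2.3** Let $K\subseteq X$.

(i) $K$ is *polygonally connected* if any two of its points are joined by a path in $K$ made of finitely many segments.

(ii) $K$ is *star-shaped with respect to* a nonempty set $S\subseteq K$ if $[z,x]\subseteq K$ for all $z\in S$ and $x\in K$. It is *star-shaped* if this holds for some singleton $S$.

**Remark 2.1** For a compact set $K$ and a nonempty convex set $S\subseteq K$, put
$$\operatorname{St}_K(S)=\{x\in K:\ [z,x]\subseteq K\text{ for all }z\in S\}.$$
This set is compact and contains $S$. It is star-shaped with respect to $S$, since along with any point $x$ it contains $\operatorname{conv}(S\cup\{x\})$.

We use the Tammer function $h(u)=\inf\{t\in R: u\le te\}$, $u\in Y$.

**Lemma 2.1** [4,13] *The function $h$ is finite, continuous and sublinear, and $h(u+te)=h(u)+t$. Moreover,*
$$h(u)\le t\iff u\le te,\qquad h(u)<t\iff u\in te-\operatorname{int}C.$$

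It follows that
$$\|u\|_e=\max\{h(u),h(-u)\}$$
is a continuous norm on $Y$, for which $h$ is 1-Lipschitz. Also,
$$\omega(u)=h(u)+h(-u)$$
is a seminorm with $\omega(u+te)=\omega(u)$. For a bicriteria problem, $h(u)=\max\{u_1,u_2\}$ and $\omega(u)=|u_1-u_2|$.

The following facts are standard; see [1] for (i) and (ii), and [5] for (iii).

**Lemma 2.2** *Let all spaces be Hausdorff.*

(i) *An upper semicontinuous set-valued function with compact values on a compact space has compact graph.*

(ii) *A set-valued function with closed graph and values in a fixed compact set is upper semicontinuous with compact values.*

(iii) *Every nonempty compact metrizable space is a continuous image of the Cantor set.*

In a normed space, $B(x,r)$ is the closed ball with center $x$ and radius $r\ge 0$. In $R^n$ we use the Euclidean norm $|\cdot|$, and "a ball" means one of positive radius. A *convex body* is a compact convex subset of $R^n$, $n\ge1$, with nonempty interior.

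## 3 Characterization in terms of the level sets

The argument of [16] uses the solution sets of the scalar problems $\min\{h(y-q):y\in F(A)\}$. We use their optimal values instead. Define
$$\varphi(q)=-\inf\{h(y-q):y\in F(A)\}\in(-\infty,+\infty],\qquad q\in Y.$$
Functions of this type are known as separation functionals [4] and as merit functions [12].

**Lemma 3.1** *Let $q,q'\in Y$ and $t\in R$.*

(i) *$\varphi(q)>t$ if and only if $F(A)\cap(q-te-\operatorname{int}C)\ne\emptyset$.*

(ii) *$\varphi(q+te)=\varphi(q)+t$ and $\varphi(q)\le\varphi(q')+h(q-q')$.*

(iii) *If $F(A)$ is compact, or $W(\varepsilon)\neq\emptyset$ for some $\varepsilon\ge0$, then $\varphi$ is finite, monotone, and 1-Lipschitz for $\|\cdot\|_e$.*

(iv) *$L(q)\ne\emptyset$ if $\varphi(q)>0$. If $F(A)$ is compact, this also holds when $\varphi(q)=0$.*

*Proof* Assertion (i) and the equality in (ii) follow from Lemma 2.1. The inequality in (ii) follows from $h(y-q')\le h(y-q)+h(q-q')$. Under either assumption in (iii), $\varphi$ is finite at some point, and (ii) then gives all the conclusions. In both cases of (iv), some $y\in F(A)$ satisfies $h(y-q)\le0$, that is, $y\le q$. □

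When $\varphi$ is finite, put
$$\pi_t(q)=q+(t-\varphi(q))e,\qquad \Sigma_t=\{q\in Y:\varphi(q)=t\}.$$
Then $\pi_t$ is a retraction of $Y$ onto $\Sigma_t$, continuous both for the original topology and for $\|\cdot\|_e$. Such projections along $e$ are a familiar device for free-disposal sets; see [2].

**Proposition 3.1** *Let $\varphi$ be finite and $\varepsilon\ge0$. Then*
$$W(\varepsilon)=\{x\in A:\varphi(y)\le\varepsilon\text{ for some }y\in F(x)\}=\bigcup_{\varphi(q)\le\varepsilon}L(q)=\bigcup_{y\in F(A)}L(\pi_\varepsilon(y)).$$

*Proof* By Lemma 3.1(i), condition (1) means $\varphi(y)\le\varepsilon$. This is the first equality. If $y\in F(x)$ and $\varphi(y)\le\varepsilon$, then $y\le\pi_\varepsilon(y)$, so $x\in L(\pi_\varepsilon(y))$. The last union is contained in the preceding one because $\varphi(\pi_\varepsilon(y))=\varepsilon$. Finally, if $y\in F(x)$, $y\le q$ and $\varphi(q)\le\varepsilon$, then $\varphi(y)\le\varepsilon$ by monotonicity. □

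In particular, under (H) the set $W(\varepsilon)$ is nonempty for every $\varepsilon\ge0$. The next two lemmas depend on $\varepsilon$ being positive.

**Lemma 3.2** *Let $\varphi$ be finite, $\varepsilon>0$, and $q,q'\in\Sigma_\varepsilon$ with $\omega(q-q')<2\varepsilon$. Then there is $p\in Y$ with $p\le q$, $p\le q'$ and $\varphi(p)>0$. Consequently,*
$$\emptyset\neq L(p)\subseteq L(q)\cap L(q').$$

*Proof* Since $h(q-q')+h(q'-q)<2\varepsilon$, we may assume by symmetry that $\alpha=h(q-q')<\varepsilon$. Lemma 3.1(ii) gives $\alpha\ge0$. Put $p=q-\alpha e$. Then $p\le q$, and $p\le q'$ by Lemma 2.1. Moreover, $\varphi(p)=\varepsilon-\alpha>0$. □

**Lemma 3.3** *Let $F(A)$ be compact and $\varepsilon>0$. There are $p_1,\dots,p_N\in\Sigma_{\varepsilon/2}$ such that every $y\in F(A)$ satisfies $p_i\le\pi_\varepsilon(y)$ for some $i$.*

*Proof* The set $\pi_\varepsilon(F(A))$ is compact for $\|\cdot\|_e$. Choose an $\varepsilon/2$-net $q_1,\dots,q_N$ in it and put $p_i=q_i-(\varepsilon/2)e$. If $\|q_i-\pi_\varepsilon(y)\|_e\le\varepsilon/2$, then $p_i\le\pi_\varepsilon(y)$. □

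**Remark 3.1** Lemma 3.3 is a form of the known principle that compact problems have finite approximately dominating sets; compare [15].

## 4 Polygonal connectedness of approximate solution set

**Theorem 4.1** *Let $A$ be convex, $F$ quasiconvex and $\varepsilon>0$. Then $W(\varepsilon)$ is polygonally connected. More precisely, if $y\in F(x)$ and $y'\in F(x')$ both satisfy (1), then $x$ and $x'$ are joined in $W(\varepsilon)$ by a path of at most*
$$\left\lfloor\frac{\omega(y-y')}{2\varepsilon}\right\rfloor+2\tag{2}$$
*segments.*

*Proof* We may assume $W(\varepsilon)\ne\emptyset$, so that $\varphi$ is finite. Put $k=\lfloor\omega(y-y')/(2\varepsilon)\rfloor+1$ and
$$q_j=\pi_\varepsilon\Big(y+\frac jk(y'-y)\Big),\qquad j=0,\dots,k.$$
Since $\omega$ is unchanged by adding multiples of $e$,
$$\omega(q_j-q_{j-1})=\omega(y-y')/k<2\varepsilon.$$
By Lemma 3.2, we can choose $z_j\in L(q_{j-1})\cap L(q_j)$ for $j=1,\dots,k$. Put $z_0=x$ and $z_{k+1}=x'$. As $y\le q_0$ and $y'\le q_k$, we have $z_0\in L(q_0)$ and $z_{k+1}\in L(q_k)$. Quasiconvexity and Proposition 3.1 now give
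$$[z_j,z_{j+1}]\subseteq L(q_j)\subseteq W(\varepsilon),\qquad j=0,\dots,k.\qquad\square$$

**Remark 4.1** For $\varepsilon>0$, Theorem 4.1 strengthens [16, Theorem 5.1] as follows.

(1) The set $A$ need not be compact or closed.

(2) The function $F$ need not be semicontinuous, and its values are arbitrary nonempty sets.

(3) Connectedness becomes polygonal connectedness, with a bound that is sharp even under (H) (Example 5.1).

If the level sets are only assumed connected, or path connected, the same chain $L(q_0),\dots,L(q_k)$ shows that $W(\varepsilon)$ has the respective property.

**Example 4.1** Theorem 4.1 fails for $\varepsilon=0$. Let $A$ be the open unit disc in $R^2$ together with $(-1,0)$ and $(0,-1)$. This set is convex. For the bicriteria problem with $F(x)=\{x\}$, the set $W(0)$ consists of the two added points.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, the set of $\varepsilon e$-efficient solutions*
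$$E(\varepsilon)=\{x\in A:\ F(A)\cap(y-\varepsilon e-(C\setminus\{0\}))=\emptyset\text{ for some }y\in F(x)\}$$
*is polygonally connected.*

*Proof* The definitions give $W(\varepsilon/2)\subseteq E(\varepsilon)\subseteq W(\varepsilon)$. Let $x\in E(\varepsilon)\setminus W(\varepsilon/2)$, with $y\in F(x)$ as in the definition. Then $\varphi$ is finite and $\varphi(y)>\varepsilon/2$. Since $C+(C\setminus\{0\})\subseteq C\setminus\{0\}$, the convex set $L(y)$ lies in $E(\varepsilon)$. It contains $x$ and the nonempty subset $L(\pi_{\varepsilon/2}(y))$ of $W(\varepsilon/2)$. Thus a segment in $E(\varepsilon)$ joins $x$ to $W(\varepsilon/2)$, and Theorem 4.1 applies to the latter set. □

The next result shows that the assumptions of Theorem 4.1 impose no further restriction on the solution set.

**Theorem 4.2** *Let $A$ be convex, $\varepsilon>0$ and $\emptyset\neq K\subseteq A$. There exist $Y,C,e$ and a quasiconvex $F:A\to2^Y$ with $W(\varepsilon)=K$ if and only if $K$ is polygonally connected.*

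*Proof* Necessity is Theorem 4.1. For sufficiency, fix $z\in K$. For each $x\in K$, choose a sequence $z^x_0=z,z^x_1,z^x_2,\dots$ that is eventually equal to $x$ and satisfies $[z^x_j,z^x_{j+1}]\subseteq K$. On $\ell^1(K)$, define
$$\rho_x(u)=|u_x|-\sum_{x'\ne x}|u_{x'}|.$$
These functions are 1-Lipschitz, and at most one of them is positive at any point. Define $g:\ell^1(K)\to K$ by
$$g(u)=z^x_{\lfloor\rho_x(u)/(3\varepsilon)\rfloor}\quad\text{if }\rho_x(u)>0,$$
and by $g(u)=z$ if there is no such $x$. The map $g$ is onto.

Consider a ball $B(u,\varepsilon)$. If every $\rho_x$ is less than $3\varepsilon$ on it, then $g=z$ there. Otherwise some $\rho_x$ is at least $\varepsilon$ on the whole ball and varies by at most $2\varepsilon$, so the values of $g$ lie in a set $\{z^x_j,z^x_{j+1}\}$. In both cases,
$$\operatorname{conv}g(B(u,\varepsilon))\subseteq K.\tag{3}$$

Take $Y=\ell^1(K)\times R$, $C=\{(u,t):\|u\|_1\le t\}$ and $e=(0,1)$. Put
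$$\Lambda(u,t)=\begin{cases}\emptyset,&t<0,\\ \operatorname{conv}g(B(u,t)),&0\le t\le\varepsilon,\\ A,&t>\varepsilon,\end{cases}$$
and $F(x)=\{q\in Y:x\in\Lambda(q)\}$. If $s\ge0$ and $(v,s)\le(u,t)$, then $B(v,s)\subseteq B(u,t)$. Hence $\Lambda$ is increasing, so $L=\Lambda$ and $F$ is quasiconvex. Moreover, $F(A)=\{(u,t):t\ge0\}$, which gives $\varphi(u,t)=t$. Proposition 3.1, (3) and the surjectivity of $g$ yield $W(\varepsilon)=K$. □

## 5 Structure of approximate solution set in the compact case

We begin with a method for constructing bicriteria problems that satisfy (H). The componentwise minimum in $R^2$ is denoted by $\wedge$.

**Lemma 5.1** *Let $A$ be compact and convex, $\varepsilon\ge0$, and let $G\subset A\times R^2$ be nonempty and compact. For $q\in R^2$, put*
$$G(q)=\{x:(x,p)\in G\text{ for some }p\le q\},\qquad\Lambda(q)=\overline{\operatorname{conv}}\,G(q),$$
$$\psi(q)=\max_{(x,p)\in G}\min\{q_1-p_1,q_2-p_2\}.$$
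*Choose $a,b\in R^2$ with $a\le p\le b-(\varepsilon+1)e$ for all $(x,p)\in G$, and define*
$$F(x)=\{q:\ a\le q\le b,\ x\in\Lambda(q)\}\cup\{b\}.$$
*This bicriteria problem satisfies* (H), *the graph of $F$ contains $G$, $\varphi=\psi$, and*
$$W(\varepsilon)=\bigcup\{\Lambda(q):\psi(q)\le\varepsilon\}.$$

*Proof* Suppose $x\notin\Lambda(q)$. By separation, there is an open convex set $V\supseteq\Lambda(q)$ with $x\notin\overline V$; take $V=\emptyset$ if $\Lambda(q)=\emptyset$. The set
$$P=\{p:(x',p)\in G\text{ for some }x'\notin V\}$$
is compact. Thus $P+C$ is closed, and it does not contain $q$. For $q'\notin P+C$ we have $\Lambda(q')\subseteq\overline V$. Hence $\{(x,q):x\in\Lambda(q)\}$ is closed. By Lemma 2.2(ii), $F$ is upper semicontinuous with compact values.

If $b\le q$, then $L(q)=A$. For all other $q$,
$$L(q)=\bigcup\{\Lambda(q'):a\le q'\le q\wedge b\}=\Lambda(q).$$
Indeed, $\Lambda$ is increasing, $\Lambda(q\wedge b)=\Lambda(q)$, and $\Lambda(q)=\emptyset$ unless $a\le q$. So $F$ is quasiconvex.

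Each $(x,p)\in G$ satisfies $p\in F(x)$, and each $y\in F(A)$ satisfies $p\le y$ for some such $p$. Therefore $\varphi=\psi$. Since $\psi(q)>\varepsilon$ whenever $b\le q$, the formula for $W(\varepsilon)$ follows from Proposition 3.1. □

In the constructions below we use the coordinates $\langle u,t\rangle=(t+u,t-u)$ on $R^2$. In these coordinates,
$$\langle v,s\rangle\le\langle u,t\rangle\iff|u-v|\le t-s.$$

**Theorem 5.1** *Let $A$ be compact and convex, $\varepsilon>0$ and $\emptyset\ne K\subseteq A$. Consider the following statements.*

(a) *$K=W(\varepsilon)$ for some problem on $A$ satisfying* (H).

(b) *$K$ is connected and is the union of finitely many compact star-shaped sets.*

(c) *$K=W(\varepsilon)$ for some bicriteria problem on $A$ satisfying* (H).

*Then* (c)⇒(a)⇒(b). *If $K$ is metrizable, in particular if $X$ is a normed space, the three statements are equivalent.*

*Proof* The implication (c)⇒(a) is trivial.

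(a)⇒(b). By Lemma 2.2(i), the graph of $F$ and the set $F(A)$ are compact. The set $K$ is compact, being a projection of $\{(x,y):y\in F(x),\ \varphi(y)\le\varepsilon\}$. It is connected by Theorem 4.1.

Take $p_1,\dots,p_N$ from Lemma 3.3 and choose $z_i\in L(p_i)\subseteq K$. Each $x\in K$ belongs to a convex set $L(\pi_\varepsilon(y))\subseteq K$ with $y\in F(A)$, and this set contains some $L(p_i)$. Hence $K=\bigcup_i\operatorname{St}_K(\{z_i\})$. Remark 2.1 gives (b).

(b)⇒(c), for metrizable $K$. Finitely many closed sets with connected union cannot be split into two nonempty groups with disjoint nonempty unions. Since the sets in (b) are star-shaped, $K$ is polygonally connected. Choose $z_0,\dots,z_k$, $k\ge1$, with $[z_{j-1},z_j]\subseteq K$, so that the list includes a center of each of those sets. Then the compact sets $S_j=\operatorname{St}_K(\{z_j\})$ cover $K$.

Let $\Delta\subset[0,\varepsilon]$ be a Cantor set, and choose continuous surjections $g_j:\Delta\to S_j$. Put
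$$I_j=[6j\varepsilon-3\varepsilon,\ 6j\varepsilon+3\varepsilon],\qquad I=I_0\cup\dots\cup I_k.$$
We apply Lemma 5.1 to $G=G_0\cup G_1$, where
$$\begin{aligned}G_0&=\{(z_j,\langle v,0\rangle):\ 0\le j\le k,\ v\in I_j\},\\ G_1&=\{(g_j(\xi),\langle6j\varepsilon+\xi,\varepsilon\rangle):\ 0\le j\le k,\ \xi\in\Delta\}.\end{aligned}\tag{4}$$
For this compact set,
$$\psi(\langle u,t\rangle)=t-\operatorname{dist}(u,I).$$
Every $(x,p)\in G_1$ has $\psi(p)=\varepsilon$. Hence $K\subseteq W(\varepsilon)$.

Conversely, let $q=\langle u,t\rangle$ satisfy $\psi(q)\le\varepsilon$, and let $u'$ be the point of the interval $I$ nearest to $u$. If $v\in I$ and $\langle v,s\rangle\le q$, then
$$|u'-v|=|u-v|-|u-u'|\le t-s-|u-u'|\le\varepsilon-s.\tag{5}$$
Call a pair $(x,p)\in G$ *active* if $p\le q$. By (5), active pairs in $G_0$ have $|v-u'|\le\varepsilon$, and active pairs in $G_1$ have $v=u'$. The interval $[u'-\varepsilon,u'+\varepsilon]$ meets at most two of the $I_j$, and they are consecutive. If $u'\in6j\varepsilon+\Delta$, it meets only $I_j$. Thus one of the following holds.

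(A) No pair of $G_1$ is active, and there is $j$ such that all active pairs of $G_0$ have first component $z_{j-1}$ or $z_j$.

(B) Exactly one pair of $G_1$ is active, and there is $j$ such that its first component $x$ lies in $S_j$ and all active pairs of $G_0$ have first component $z_j$.

Accordingly, $\Lambda(q)\subseteq[z_{j-1},z_j]$ or $\Lambda(q)\subseteq[z_j,x]$. Both segments lie in $K$, so $W(\varepsilon)\subseteq K$. □

**Remark 5.1** Let $X=R^n$ and $\varepsilon>0$. Every nonempty connected compact polyhedron in $A$ occurs under (H), and so does every cone in $A$ over a Cantor set. Hence $W(\varepsilon)$ need not be simply connected or locally connected. On the other hand, a Euclidean circle never occurs.

Adding lower semicontinuity replaces the centers of the star-shaped sets by balls.

**Theorem 5.2** *Let $A\subset R^n$ be a convex body, $\varepsilon>0$ and $\emptyset\neq K\subseteq A$. The following are equivalent.*

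(a) *$K=W(\varepsilon)$ for some problem on $A$ satisfying* (H) *in which $F$ is also lower semicontinuous.*

(b) *$\operatorname{int}K$ is connected, and $K$ is the union of finitely many compact sets, each star-shaped with respect to a ball.*

(c) *$K=W(\varepsilon)$ for some bicriteria problem on $A$ satisfying* (H) *in which $F$ is Lipschitz for the Hausdorff distance.*

*Proof* The implication (c)⇒(a) is clear.

(a)⇒(b). If $\varphi(p)>0$, the set $\{x\in A:F(x)\cap(p-\operatorname{int}C)\ne\emptyset\}$ is nonempty and open in $A$. Thus $L(p)$ contains a ball. Choose balls $B_i\subseteq L(p_i)$, with $p_i$ from Lemma 3.3. As in the proof of Theorem 5.1, $K$ is compact and equals $\bigcup_i\operatorname{St}_K(B_i)$.

For $q\in\Sigma_\varepsilon$, the set $\operatorname{int}L(q)$ is nonempty, convex and dense in $L(q)$. By Lemma 3.2, two such interiors meet if $\omega(q-q')<2\varepsilon$. The subdivision in the proof of Theorem 4.1 links any two points of $\Sigma_\varepsilon$ by finitely many steps of this size. Hence
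$$U=\bigcup_{q\in\Sigma_\varepsilon}\operatorname{int}L(q)$$
is connected. Since $U\subseteq\operatorname{int}K\subseteq\overline U$, the set $\operatorname{int}K$ is connected.

(b)⇒(c). Choose a polygonal path in $\operatorname{int}K$ whose vertices $z_0,\dots,z_k$, $k\ge1$, include the centers of the given balls. Choose $r>0$, not exceeding their radii, with $[z_{j-1},z_j]+B(0,r)\subseteq K$ for all $j$. The compact sets $S_j=\operatorname{St}_K(B(z_j,r))$ cover $K$.

Define $G$ by (4), using these sets $S_j$. Alternatives (A) and (B) remain valid. Put $D=\operatorname{diam}A$, $\lambda=\varepsilon/r$, $A'=A+B(0,D)$ and
$$G'=\{(x+w,\ p+\lambda|w|e):\ (x,p)\in G,\ |w|\le D\}.$$
The sets $G$ and $G'$ have the same function $\psi$. Apply Lemma 5.1 to $A'$ and $G'$, obtaining $\Lambda'$, $a$, $b$ and $F'$. Let $F$ be the restriction of $F'$ to $A$. It satisfies (H). Its graph lies between $G$ and the graph of $F'$, so its function $\varphi$ is still $\psi$. Therefore
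$$W(\varepsilon)=A\cap\bigcup\{\Lambda'(q):\psi(q)\le\varepsilon\}\supseteq K.$$

Suppose that $\psi(q)\le\varepsilon$, $(x,p)\in G$ and $p+\lambda|w|e\le q$. Then $(x,p)$ is active and $\psi(p)+\lambda|w|\le\varepsilon$. This gives $|w|\le r$ for pairs of $G_0$, and $w=0$ for pairs of $G_1$. By (A) and (B), the set $\Lambda'(q)$ is contained in
$$[z_{j-1},z_j]+B(0,r)\qquad\text{or}\qquad\operatorname{conv}(B(z_j,r)\cup\{x\}),\quad x\in S_j.$$
Both are compact convex subsets of $K$. Thus $W(\varepsilon)=K$.

It remains to show that $F$ is Lipschitz. Let $x,x'\in A$, $d=|x-x'|$ and $q\in F(x)\setminus\{b\}$, so that $x\in\Lambda'(q)$. Put $q'=q+\lambda de$. We claim that $x'\in\Lambda'(q')$.

If $p+\lambda De\le q'$ for some $(x_0,p)\in G$, then $A\subseteq B(x_0,D)\subseteq\Lambda'(q')$. Otherwise, whenever $(x_0,p)\in G$ and $p+\lambda|w|e\le q$, we have $|w|+d<D$. Replacing $w$ by $w+x'-x$ then shows that $G'(q)+x'-x\subseteq G'(q')$. Taking closed convex hulls proves the claim.

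Consequently $q'\wedge b\in F(x')$ and $\|q'\wedge b-q\|_e\le\lambda d$. Since also $b\in F(x')$, and since $x$ and $x'$ may be interchanged, $F$ is Lipschitz. □

For exact solutions the answer is different.

**Theorem 5.3** *Let $A$ be compact and convex and $\emptyset\neq K\subseteq A$. The following are equivalent.*

(a) *$K=W(0)$ for some problem on $A$ satisfying* (H).

(b) *$K=\bigcup_{t\in[0,1]}M(t)$ for some upper semicontinuous $M:[0,1]\to2^A$ with nonempty compact convex values.*

(c) *$K=W(0)$ for some bicriteria problem on $A$ satisfying* (H).

*Proof* (a)⇒(b). The set $F(A)$ is compact in $(Y,\|\cdot\|_e)$. Map the ternary Cantor set continuously onto it and extend the map affinely over the complementary intervals, as in Lebesgue's space-filling curve. This gives a continuous $\gamma:[0,1]\to(Y,\|\cdot\|_e)$ whose image contains $F(A)$.

Put $M(t)=L(\pi_0(\gamma(t)))$. These sets are convex, and nonempty by Lemma 3.1(iv). Their union is $K$ by Proposition 3.1. The graph of $M$ is a projection of the compact set
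$$\{(t,x,y):\ t\in[0,1],\ y\in F(x),\ h(y-\pi_0(\gamma(t)))\le0\}.$$
Lemma 2.2(ii) now gives (b).

(b)⇒(c). Apply Lemma 5.1 with $\varepsilon=0$ to the compact set
$$G=\{(x,\langle v,0\rangle):v\in[0,1],\ x\in M(v)\}.$$
Here $\psi(\langle u,t\rangle)=t-\operatorname{dist}(u,[0,1])$. If $\psi(q)\le0$, the computation (5), with $I=[0,1]$, gives $\Lambda(q)\subseteq M(u')$. Also, $\Lambda(\langle v,0\rangle)=M(v)$ for $v\in[0,1]$. Hence $W(0)=K$.

The implication (c)⇒(a) is trivial. □

**Remark 5.2** Take $M(t)=\{(t,\sin(1/t))\}$ for $t>0$ and $M(0)=\{0\}\times[-1,1]$. Theorem 5.3 shows that $W(0)$ can fail to be path connected under (H), although $W(\varepsilon)$ is polygonally connected for every $\varepsilon>0$.

**Example 5.1** Let $\varepsilon>0$, and let $d>0$ not be an integer multiple of $2\varepsilon$. We show that the bound (2) is attained under (H) with $\omega(y-y')=d$.

Put $k=\lfloor d/(2\varepsilon)\rfloor+1$ and $s=(d/2+\varepsilon)/k$. Then $s>\varepsilon$. Let $z_j=(j,j^2)$ for $0\le j\le k+1$, and let $A$ be the convex hull of these points. Put
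$$y_0=(s+\varepsilon,0),\qquad y_j=(js,-js)\ \ (1\le j\le k),\qquad y_{k+1}=((k+1)s,\ \varepsilon-ks).$$
Apply Lemma 5.1 to $G=\{(z_j,y_j):0\le j\le k+1\}$.

Every $y_j$ has first coordinate at least $s$ and second coordinate at least $-ks$. Hence $\psi(y_0)\le\varepsilon$ and $\psi(y_{k+1})\le\varepsilon$. Moreover, $\omega(y_{k+1}-y_0)=2(ks-\varepsilon)=d$.

If $y_i\le q$ and $y_j\le q$ with $j\ge i+2$, then $y_{i+1}+se=((i+2)s,-is)\le q$, so $\psi(q)\ge s>\varepsilon$. Therefore $W(\varepsilon)$ lies in the arc $\bigcup_{j=0}^k[z_j,z_{j+1}]$. No two edges of this arc are collinear. Any polygonal path in it from $z_0$ to $z_{k+1}$ thus has at least $k+1=\lfloor d/(2\varepsilon)\rfloor+2$ segments.

## 6 Contractibility of approximate solution set for single-valued functions

In this section $F(x)=\{f(x)\}$, where $f:A\to Y$ is continuous and quasiconvex. We fix $\varepsilon>0$ and write $W=W(\varepsilon)$. The first proof uses the partition of unity selection of Browder [3].

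**Theorem 6.1** *Let $A$ be convex, $f:A\to Y$ continuous and quasiconvex, and $\varepsilon>0$. If $W(\varepsilon)$ is nonempty, then it is contractible.*

*Proof* By Lemma 3.1, the sets
$$O_z=\{q\in Y:h(f(z)-\pi_\varepsilon(q))<0\},\qquad z\in A,$$
form an open cover of the metric space $(Y,\|\cdot\|_e)$. Let $(\lambda_z)$ be a locally finite partition of unity subordinate to it. The map $\sigma(q)=\sum_z\lambda_z(q)z$ is continuous, and quasiconvexity gives
$$\sigma(q)\in L(\pi_\varepsilon(q))\subseteq W,\qquad q\in Y.$$
For $x\in W$, both $x$ and $\sigma(f(x))$ lie in $L(\pi_\varepsilon(f(x)))$. Hence $(1-t)x+t\sigma(f(x))$ is a homotopy in $W$ from the identity to $\sigma\circ f$. The homotopy $\sigma((1-t)f(x))$ then leads to the constant $\sigma(0)$. □

In finite dimensions we can determine $W$ up to bi-Lipschitz homeomorphism. The plan is the usual deformation of sublevel sets along a flow [14, Theorem 3.1]. As $f$ is only continuous, we build the vector field from its level sets.

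**Lemma 6.1** *Let $A\subset R^n$ be a convex body. There are a Lipschitz vector field on $R^n$, with flow $(\Phi_t)_{t\in R}$, and constants $c,t_0,T>0$ such that*

(i) *$B(\Phi_t(x),ct)\subseteq S$ whenever $S\in\{A,W\}$, $x\in S$ and $0\le t\le t_0$;*

(ii) *$\Phi_T(A)\subseteq W$.*

*Proof* Put $p(x)=\pi_\varepsilon(f(x))$ and $p^-(x)=p(x)-(\varepsilon/2)e$. For $a\in A$, the set $\{z\in A:h(f(z)-p^-(a))<0\}$ is nonempty and open in $A$. It therefore contains a point $z_a\in\operatorname{int}A$. By continuity, there are $r_a>0$ and a relatively open neighborhood $U_a$ of $a$ with
$$B(z_a,r_a)\subseteq L(p^-(x)),\qquad x\in U_a.$$
Choose a finite subcover $(U_{a_i})$ and a Lipschitz partition of unity $(\lambda_i)$ subordinate to it. Put $r=\min_i r_{a_i}$ and $s(x)=\sum_i\lambda_i(x)z_{a_i}$. Convexity of the level sets gives
$$B(s(x),r)\subseteq L(p^-(x)),\qquad x\in A.\tag{6}$$
The map $p$ is uniformly continuous for $\|\cdot\|_e$. Hence there is $\rho>0$ such that $p^-(x')\le p(x)$ whenever $|x-x'|\le\rho$. Thus
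$$B(s(x'),r)\subseteq L(p(x)),\qquad x,x'\in A,\ |x-x'|\le\rho.\tag{7}$$

Extend $s$ to $R^n$ by composing it with the metric projection onto $A$, and let $\Phi$ be the flow of $\dot x=s(x)-x$. By variation of constants, for $t\ge0$,
$$\Phi_t(x)\in\exp(-t)\,x+(1-\exp(-t))\,\overline{\operatorname{conv}}\{s(\Phi_u(x)):0\le u\le t\}.\tag{8}$$
Suppose that a closed convex set $Q$ contains $x$ and all the balls $B(s(\Phi_u(x)),r)$, $0\le u\le t$. Then (8) yields
$$B\big(\Phi_t(x),(1-\exp(-t))r\big)\subseteq Q.\tag{9}$$

Put $c=r/2$ and $t_0=\min\{1,\rho/\operatorname{diam}A\}$, and note that $1-\exp(-t)\ge t/2$ on $[0,1]$. Taking $Q=A$ in (9) proves (i) for $S=A$. In particular, forward orbits starting in $A$ stay in $A$ and have speed at most $\operatorname{diam}A$. So (7) applies to $x'=\Phi_u(x)$ for $0\le u\le t_0$.

For $x\in W$, taking $Q=L(p(x))\subseteq W$ proves (i) for $S=W$. For $x\in A\setminus W$ we have $p(x)\le f(x)$, and taking $Q=L(f(x))$ gives
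$$f(\Phi_t(x))\le f(x),\qquad0\le t\le t_0.\tag{10}$$

Suppose now that the forward orbit of some $x\in A$ misses $W$. By (10), $t\mapsto f(\Phi_t(x))$ is nonincreasing on $[0,\infty)$. Let $\Omega\subseteq A$ be the set of cluster points of the orbit as $t\to\infty$. It is nonempty, compact and invariant under the flow. Since $C$ is closed, $f(x^*)\le f(\Phi_t(x))$ for all $x^*\in\Omega$ and $t\ge0$. Hence $f(x^*)\le f(x^{**})$ for all $x^*,x^{**}\in\Omega$. As $C$ is pointed, $f$ has a constant value $y^*$ on $\Omega$, and $\varphi(y^*)\ge\varepsilon$ by continuity.

By (6), $s(\Omega)$ lies in the compact convex set $Q^*=L(y^*-(\varepsilon/2)e)$. For $x^*\in\Omega$, (8) then gives $\operatorname{dist}(\Phi_t(x^*),Q^*)\to0$. So $\Omega$ meets $Q^*$. This means $y^*\le y^*-(\varepsilon/2)e$, a contradiction.

Thus every forward orbit from $A$ meets $W$. By (i), $\Phi_t(W)\subseteq\operatorname{int}W$ for all $t>0$. The open sets $\Phi_t^{-1}(\operatorname{int}W)$, $t>0$, therefore increase with $t$ and cover $A$. Compactness gives (ii). □

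**Theorem 6.2** *Let $A\subset R^n$ be a convex body, $f:A\to Y$ continuous and quasiconvex, and $\varepsilon>0$. Then $W(\varepsilon)$ is bi-Lipschitz homeomorphic to $A$, and hence to the closed unit ball of $R^n$.*

*Proof* Take $\Phi,c,t_0,T$ from Lemma 6.1. For $S\in\{A,W\}$ and $x\in A$, put
$$\tau_S(x)=\inf\{t\in R:\Phi_t(x)\in S\}\in[-\infty,T].$$
Both sets $S$ are closed and forward invariant. Hence, for real $t$,
$$\Phi_t(x)\in S\iff t\ge\tau_S(x).$$
We also have $\tau_A\le0$ and $\tau_A\le\tau_W\le\tau_A+T$. Whenever $\Phi_t(x)\in A$,
$$\tau_S(\Phi_t(x))=\tau_S(x)-t.\tag{11}$$
Define
$$\theta(x)=\max\{0,\ \tau_W(x)-\tfrac12\tau_A(x)\}$$
if $\tau_A(x)>-\infty$, and $\theta(x)=0$ otherwise. Then $0\le\theta\le T$. Moreover, $\theta\ge\tau_W$ on $A$, and $-2\theta\ge\tau_A$ on $W$. So we obtain maps
$$\Psi:A\to W,\quad\Psi(x)=\Phi_{\theta(x)}(x),\qquad\qquad\Psi':W\to A,\quad\Psi'(x)=\Phi_{-2\theta(x)}(x).$$
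By (11), $\theta(\Psi(x))=\theta(x)/2$ and $\theta(\Psi'(x))=2\theta(x)$. Hence $\Psi$ and $\Psi'$ are mutually inverse.

The map $(t,x)\mapsto\Phi_t(x)$ is Lipschitz on $[-2T,T+t_0]\times A$, say with constant $\kappa$. It therefore suffices to show that $\theta$ is Lipschitz. Put $\tau_S^*=\max\{\tau_S,-2T\}$. Then
$$\theta=\max\{0,\ \tau_W^*-\tfrac12\tau_A^*\}.$$
Indeed, the truncation changes nothing where $\tau_A\ge-2T$, and both sides vanish where $\tau_A<-2T$.

Let $x,x'\in A$ satisfy $\delta=\kappa|x-x'|/c\le t_0$, and put $t=\tau_S^*(x)$. Since $\Phi_t(x)\in S$, Lemma 6.1(i) gives
$$\Phi_{t+\delta}(x')\in B(\Phi_{t+\delta}(x),c\delta)\subseteq S.$$
Therefore $\tau_S^*(x')\le\tau_S^*(x)+\kappa|x-x'|/c$. By symmetry and the convexity of $A$, both functions $\tau_S^*$ are Lipschitz on $A$, and so is $\theta$.

Finally, radial rescaling about an interior point is a bi-Lipschitz homeomorphism of a convex body onto the unit ball. □

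**Remark 6.1** Theorem 6.2 needs no smoothness, Lipschitz continuity or strict quasiconvexity of $f$, and $Y$ may be infinite dimensional. It fails for $\varepsilon=0$, since $W(0)$ can be a single point. Neither theorem of this section extends to set-valued functions, even Lipschitz ones: by Theorem 5.2, the frame $[-2,2]^2\setminus(-1,1)^2$ is the set $W(\varepsilon)$ of such a problem on $[-2,2]^2$.
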